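# Uncomputable speed of synchronization in networks of neural oscillators

Claude

*Autonomous unpublished manuscript*

## Exact results for the multi-operator problem

**Abstract.** Strongly connected networks of inhibitory pulse-coupled oscillators return to synchrony after a small perturbation. For leaky integrate-and-fire neurons an eigenvalue gives the speed of this return. For other neurons the stability matrix depends on the firing order, and we ask what replaces the eigenvalue. In general, no algorithm does. Add an arbitrarily small positive quadratic term to the integrate-and-fire equation, fix rational parameters, and give all synapses equal strength. The worst-case synchronization time then cannot be computed to prescribed accuracy from the wiring diagram, if the in-degree is unrestricted. Moreover, for every rise function that satisfies an explicit nondegeneracy condition, there is a single network with tuned coupling strengths in which it is undecidable which of two synchronization times a given perturbation has. Both results follow from an embedding of piecewise linear maps into the decay of perturbations.

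**A periodic state is usually analyzed in two steps. One first shows that it is stable, and then reads off from the same linearization how fast perturbations die out. For neurons that exchange pulses, the two steps can be very different. Close to synchrony the pulses arrive almost together, but their order still matters, however small the perturbation has become. Each volley therefore compares spike times and selects a linear map according to the outcome. We show that these comparisons can carry out an arbitrary computation while the network synchronizes, and that the result of the computation can set the speed. Synchrony is then certain to be restored, but there is no general procedure for finding out how fast.**

## I. Introduction

Networks of Mirollo–Strogatz oscillators [1] with delayed inhibition have an unusual stability problem. The first order map near synchrony consists of many matrices, selected by the rank order of the perturbation [2]. Even so, synchrony is asymptotically stable in every strongly connected network [2,3].

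Timme, Geisel and Wolf [4] studied the speed of synchronization in this model. They showed that the integrate-and-fire rise function is the one that makes all these matrices coincide, and they predicted the second eigenvalue of random networks from Random Matrix Theory. Later work treated other topologies [5] and gave rigorous results for related ensembles [6]. All of it concerns a single matrix. Here we ask whether the speed can be determined at all when the matrices do not coincide.

A familiar analogy suggests that it can. If matrices may be multiplied in any order, the worst growth rate is their joint spectral radius. It is approximated from above by norms and from below by eigenvalues of products [7]. It can thus be computed to any accuracy, although exact comparison with a threshold is undecidable [8]. We find that the analogy fails when the perturbation chooses its own matrices.

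Universal computation is known in piecewise linear maps [9], rate networks [10] and spiking networks [11]. The closest results are those of Blondel and coworkers [12], who deduced from a theorem of Hooper [13] that stability is undecidable for piecewise affine and saturated linear systems. We follow their use of that theorem. We also borrow the coding of tapes by real numbers [9], the use of clocks to iterate a map inside a flow [14], and Bennett's reversible copying [15].

These constructions do not apply directly. Our system is monotone and always stable, and its nonlinearity is prescribed and may be arbitrarily weak. Each neuron also retains a fixed fraction of its own perturbation. Two new ingredients overcome this: a network that brings every slow perturbation into a prescribed firing order, and gates that remain exact when executed in arbitrarily small steps.

Section II introduces the model and the questions, and Section III defines the rates. Section IV proves the embedding theorem, and Section V constructs the gates. Section VI treats the speed of a given perturbation for general nondegenerate rise functions. Section VII treats the speed of a network of quadratic neurons with equal synapses. Section VIII discusses the scope of the results.

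## II. Model of neural oscillators

We use the model of Ref. [4]. Each phase $\phi_i$ grows at unit rate. On reaching 1 it is reset to 0, and a pulse is sent. After a delay $\tau\in(0,1)$, a pulse from $j$ changes $\phi_i$ to $U^{-1}(U(\phi_i)+\varepsilon_{ij})$. The rise function is twice continuously differentiable, with $U'>0>U''$. The couplings satisfy $\varepsilon_{ij}\le0$, $\varepsilon_{ii}=0$ and $\sum_j\varepsilon_{ij}=\varepsilon<0$. We call the probability vector $\mu_i(j)=\varepsilon_{ij}/\varepsilon$ the *input distribution* of $i$. A network has *equal synapses* if every neuron has $k$ inputs of strength $\varepsilon/k$, for some $k$.

Throughout, $U$, $\tau$ and $\varepsilon$ are fixed, and $\alpha=U^{-1}(U(\tau)+\varepsilon)$. Integrate-and-fire neurons are those with constant $U''/U'$. We assume instead:

> **(C)** The function $U''/U'$ takes different values at $\alpha$ and $\tau$, and is not constant on any subinterval of $[\alpha,\tau]$.

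The logarithmic rise function of Ref. [1] always satisfies (C). Every analytic rise function not of integrate-and-fire type satisfies it for all but a discrete set of $\varepsilon$. So does, for every $\varepsilon$, the rise function of

$$\dot V=I-V+gV^2,\qquad I>1,\quad 0<g<\tfrac12, \tag{1}$$

with reset 0 and threshold 1. We speak of *rational quadratic neurons* if (1) holds and $I$, $g$, $\varepsilon$ and $U(\tau)$ are rational. The case $g=0$ would be the integrate-and-fire neuron.

We ask two questions. 1) In a fixed network, can one determine how fast a given perturbation decays? 2) Given only the wiring diagram, can one determine how fast the slowest perturbations decay?

## III. Rates of the multi-operator map

Let $\delta$ be the vector of phase perturbations, and let $\|\delta\|=\max_i\delta_i-\min_i\delta_i$ be its spread. Define

$$q(m)=\frac{U'(U^{-1}(U(\tau)+m\varepsilon))}{U'(\alpha)},\qquad 0\le m\le1 .$$

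Then $q(0)=:A_0\in(0,1)$, $q(1)=1$ and $q'>0$. Since $q'$ is proportional to $U''/U'$, condition (C) says that $q'(0)\ne q'(1)$ and that $q'$ is nowhere locally constant. For rational quadratic neurons, $q$ is a quadratic polynomial with rational coefficients.

List the inputs of $i$ so that $\delta_{j_1}\ge\delta_{j_2}\ge\dots$, and let $m_l$ be the $\mu_i$-mass of the first $l$ of them. By Ref. [4], one period maps $\delta$ to $F(\delta)+O(\|\delta\|^2)$, where

$$F(\delta)_i=A_0\delta_i+\sum_l\,[q(m_l)-q(m_{l-1})]\,\delta_{j_l}.$$

The map $F$ is continuous, piecewise linear and nonexpansive in the maximum norm. It commutes with uniform shifts and with positive scalings. Summation by parts gives

$$F(\delta)_i-F(\delta)_j=A_0(\delta_i-\delta_j)+\int_{\mathbb R}\big[q(\mu_i\{\delta>\xi\})-q(\mu_j\{\delta>\xi\})\big]\,d\xi . \tag{2}$$

The decay factors of a perturbation and of the network are

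$$\lambda(\delta)=\limsup_n\|F^n\delta\|^{1/n},\qquad \lambda_*=\inf_n\Big(\max_{\|\delta\|=1}\|F^n\delta\|\Big)^{1/n}. \tag{3}$$

The synchronization time is $\tau_{\rm syn}=-1/\ln\lambda_*$. For integrate-and-fire neurons, $\lambda_*$ is the eigenvalue modulus $\lambda_{\rm m}$ of Ref. [4].

We have $\lambda_*=\sup_\delta\lambda(\delta)$. Submultiplicativity gives one inequality. For the other, let $\rho$ exceed the supremum. Each $\delta$ of unit spread has an $n$ with $\|F^n\delta\|<\rho^n$. By compactness these $n$ can be taken bounded, and concatenation gives $\lambda_*\le\rho$.

For fixed $n$, the exact $n$-period map is $F^n+O(\|\delta\|^2)$. Hence $\lambda_*$ is also the infimum of the $\rho$ for which all small perturbations of the *exact* dynamics obey $\|\delta(n)\|\le\mathrm{const}\cdot\rho^n\|\delta(0)\|$.

## IV. Embedding piecewise linear maps

What can a perturbation do while it decays? To cover the exact and the first order dynamics together, call a sequence an *$E$-orbit* if $\|\delta(n+1)-F(\delta(n))\|\le EA_0^n$ for all $n\ge0$. We write $|y|$ for the maximum norm.

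**Theorem 1.** *Assume (C), and fix rational linear forms $\ell_1,\dots,\ell_r$ on $\mathbb R^d$. There are $\lambda_0\in(A_0,1)$ and $\eta>0$ with the following property. Let*

$$\Theta(y)=y+My+\sum_\nu v_\nu|\ell_\nu(y)|, \tag{4}$$

*where the entries of the matrix $M$ and the vectors $v_\nu$ have modulus at most $\eta$. Then there are a strongly connected network and a number $\varrho<1$ such that $d$ of its phase differences, multiplied by $\lambda_0^{-n}$, form a vector $y(n)$ with these properties.*

*(a) Every $E$-orbit either has $\limsup\|\delta(n)\|^{1/n}<\lambda_0$, or satisfies, for some $C_1,C_2$ and all $n$,*

$$|y(n+1)-\Theta(y(n))|\le C_1\varrho^n,\qquad |y(n)|\le\lambda_0^{-n}\|\delta(n)\|\le C_2(|y(n)|+\varrho^n). \tag{5}$$

*(b) Each $y_0\ne0$ is the initial value of a perturbation $\delta^*$, which depends on $y_0$ piecewise linearly with rational coefficients. If $E+\|\delta(0)-\delta^*\|$ is small enough, then (5) holds with $C_1=O(E+\|\delta(0)-\delta^*\|)$.*

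*(c) Exact trajectories of small spread are $E$-orbits with $E=O(\|\delta(0)\|^2)$.*

*(d) For rational quadratic neurons, $\lambda_0$ and $\eta$ are rationals computable from the forms. If $\Theta$ is rational, the network can be computed and has equal synapses.*

The rest of this section is the proof. Put $x(n)=A_0^{-n}\delta(n)$ and $Q=q/A_0$, and let $\Delta$ denote the change over one period. For orbits of $F$, Eq. (2) becomes

$$\Delta(x_i-x_j)=\int\big[Q(\mu_i\{x>\xi\})-Q(\mu_j\{x>\xi\})\big]\,d\xi . \tag{6}$$

We may assume $Q'(0)>Q'(1)$. Otherwise we replace $x$ by $-x$ and $Q(m)$ by $-Q(1-m)$, which preserves (6).

### A. The units

We first use *units*, which may receive input from themselves. Put $J=d+2r$. There are a hub, a top unit $P$, and for each $j\le J$ a pair $j^\pm$ and two probes $p_j^\pm$. We measure $x$ relative to the hub. The pairs carry the *signals* $s_j=x_{j^+}-x_{j^-}$, and we put $S=\sum_j|s_j|$.

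We choose positive rationals $\zeta,c,\omega,m_J,\gamma,\eta,1/k$ in this order, each sufficiently small given its predecessors. Together with $m_J$ we choose rationals $0=m_0<m_1<\dots<m_J$ with $Q'(m_{j-1})\ne Q'(m_j)$, as (C) permits. In this proof, constants implied by $O$ and $\asymp$ depend only on $Q$, $A_0$, $d$ and the forms. We set $\lambda_0=A_0(1+\gamma)$.

The input distributions are as follows.

- The hub has the distribution $\mu$. It gives mass $m_j-m_{j-1}$ to pair $j$, split equally, and the rest to the hub.
- For $i^\pm$, start from $\mu$ and move mass $c^i\gamma$ from the hub to $P$. Then change the split within each pair $j$ so that $j^+$ has mass $\theta_{ij}^\pm$, to be chosen below.
- For $p_j^\pm$, start from $\mu$ and move mass $t_j=\theta_{jj}^+-\theta_{jj}^-$ from $j^\mp$ to $j^\pm$.
- For $P$, start from $\mu$ and move mass $\omega$ from the hub to each probe.

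Every unit receives from the hub, the hub from the pairs, the pairs from $P$, and $P$ from the probes. So the network is strongly connected.

The hub always has mass at least $1-4J\omega$. The arguments of $Q$ in (6) are therefore close to 0 for $\xi>0$ and close to 1 for $\xi<0$. Let $\varphi(x)$ equal $Q'(0)x$ for $x\ge0$ and $Q'(1)x$ for $x<0$. Whatever the rank order, moving mass $t$ from unit $a$ to unit $b$ then contributes

$$t\,(1+O(\zeta))\,[\varphi(x_b)-\varphi(x_a)] \tag{7}$$

to the integral in (6).

### B. Exact dynamics in the ordered state

Call $x$ *ordered* if $P$ lies above pair 1, each pair lies above the next, and pair $J$ lies above the hub. The order within each pair is free.

In an ordered state, pair $j$ occupies the interval $[a,b]=[m_{j-1},m_j]+c^i\gamma$ of cumulative mass for both units $i^\pm$. By (6), $\Delta s_i$ is a sum of one term for each $j$, namely

$$\begin{aligned}
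&[Q(a+\theta^+_{ij})-Q(a+\theta^-_{ij})]\,s_j&&\text{if }s_j\ge0,\\
&[Q(b-\theta^-_{ij})-Q(b-\theta^+_{ij})]\,s_j&&\text{if }s_j<0 .
\end{aligned} \tag{8}$$

Prescribe a small nonzero value for the first bracket. This determines $\theta^+_{ij}$ continuously from $\theta=\theta^-_{ij}$, on any compact subinterval of $(0,b-a)$. As the prescribed value and $\gamma$ tend to zero, the ratio of the second bracket to the first tends uniformly to $Q'(m_j-\theta)/Q'(m_{j-1}+\theta)$. This ratio lies on opposite sides of 1 near the two ends of the interval.

The intermediate value theorem now gives a rational $\kappa\in(0,\frac12)$, independent of small $\gamma$, such that (8) can be made equal to

$$C_{ij}s_j+D_{ij}|s_j|\qquad\text{whenever}\quad |C_{ij}|\le2\gamma,\quad|D_{ij}|\le\kappa|C_{ij}|. \tag{9}$$

The difference $\theta^+_{ij}-\theta^-_{ij}$ has the sign of $C_{ij}$ and comparable size. If $C_{ij}=0$, we keep the equal split. For quadratic $Q$ the solution is explicit:

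$$\theta^+_{ij}-\theta^-_{ij}=\frac{2C_{ij}}{Q'(a)+Q'(b)},\qquad 
\theta^+_{ij}+\theta^-_{ij}=b-a+\frac{D_{ij}}{C_{ij}}\,\frac{Q'(a)+Q'(b)}{Q''}. \tag{10}$$

Write the $J$ rescaled signals $(1+\gamma)^{-n}s$ as $y\in\mathbb R^d$ and $a_1^\pm,\dots,a_r^\pm$. With $\psi(a)=a+\kappa|a|$, we require their values in the next period to be

$$y'=y+My+\sum_\nu v_\nu\frac{\psi(a_\nu^+)+\psi(a_\nu^-)}{2\kappa},\qquad 
(a_\nu^{\pm})'=\pm\ell_\nu(y')+(1-\eta)\big(a_\nu^\pm\mp\ell_\nu(y)\big). \tag{11}$$

This requires $C_{ii}=\gamma+O(\eta/\kappa)$, while all other coefficients are $O(\eta/\kappa)$. Off the diagonal, $D_{ij}$ is $0$ or $\kappa C_{ij}$. So (9) holds for small $\eta$, which fixes the splits, and $t_j\asymp\gamma$.

Under (11), the deviations $a_\nu^\pm\mp\ell_\nu(y)$ shrink by the factor $1-\eta$ in each period. When they vanish, $y'=\Theta(y)$.

### C. From units to neurons

To remove self-inputs, replace each unit by a class of $k+1$ neurons. A neuron in class $i$ spreads the mass $\mu_i(j)$ evenly over class $j$, omitting itself.

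In case (d) all masses are rational by (10), and we proceed differently. Let $k$ be a large common denominator. A neuron in class $i$ receives one synapse of strength $\varepsilon/k$ from each of the first $k\mu_i(j)$ neurons of class $j$ other than itself. Each class is just large enough for this rule. The first neurons of the classes form a strongly connected network, and every neuron both sends to and receives from one of them. All smallness conditions in this proof are explicit inequalities in the given rational data. This gives (d).

In both versions, any two input distributions differ by total mass $O(\omega)$. By (2), $\|F\delta\|\le(A_0+O(\omega))\|\delta\|$. Small exact trajectories thus obey $\|\delta(n)\|\le A_0^{n/2}\|\delta(0)\|$, which proves (c).

The input distributions of two neurons in the same class differ by a move of mass at most $1/k$ within that class. By (2), the largest spread $W$ of $x$ within a class obeys $\Delta W\le(\max Q'/k)W+E$. Select one neuron from each class. Since $F$ is nonexpansive, these neurons obey the equations of the units up to errors at most

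$$e_n=e_0\rho^n,\qquad \rho=1+2\max Q'/k .$$

Here $e_0$ is a multiple of $E+W(0)$, with a factor that depends only on the network.

### D. Slow perturbations become ordered

Equation (7) gives, for every rank order,

$$\begin{aligned}
\Delta s_j&=t_j[\varphi(x_{j^+})-\varphi(x_{j^-})]+O(\zeta\gamma S+e_n),\\
\Delta x_{p_j^\pm}&=\pm\Delta s_j+O(\zeta\gamma S+e_n),\\
\Delta x_P&=\omega\sum_{j,\pm}(1+O(\zeta))\,\varphi(x_{p_j^\pm})+O(e_n),\\
\Delta x_{j^\pm}&=c^j\gamma(1+O(\zeta))\,\varphi(x_P)+O(m_JS+e_n).
\end{aligned} \tag{12}$$

The bracket in the first line has the sign of $s_j$ and comparable size. Hence $\Delta S\ge b_0\gamma S-O(e_n)$ for a constant $b_0\in(0,1)$. Take $k$ so large that $\rho<1+b_0\gamma/2$. Then $S/\rho^n$ either stays bounded or tends to infinity.

If it stays bounded, the remaining lines of (12) show in turn that $\|x\|/\rho^n$ is bounded. The decay factor is at most $A_0\rho<\lambda_0$, which is the first alternative in (a).

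Otherwise $e_n/S\to0$ and $S\to\infty$, and eventually $\Delta S\asymp\gamma S$. A quantity whose increments are comparable to a fixed multiple of $\Delta S$ is then eventually comparable to the same multiple of $S$, and likewise for upper bounds. We apply this to the last three lines of (12) in turn. Using $\varphi(s)+\varphi(-s)=(Q'(0)-Q'(1))|s|$ and $m_J\ll c^J\omega$, we obtain

$$x_{p_j^\pm}=\pm s_j+O(\zeta S),\qquad x_P\asymp\frac{\omega S}{\gamma},\qquad x_{j^\pm}\asymp c^j\,\frac{\omega S}{\gamma}. \tag{13}$$

The implied constants do not depend on $c$. For small $c$, the state is therefore ordered at all late times. Equation (11) then holds up to errors $O(e_n(1+\gamma)^{-n})$, which decay exponentially. Together with (13) this gives (5) and proves (a).

For (b), let $\delta^*$ be constant on classes, with signals $(y_0,\pm\ell_\nu(y_0))$ and

$$x_{p_j^\pm}=\pm s_j,\qquad x_P=\omega S/\gamma,\qquad x_{j^-}=c^j\omega S/\gamma .$$

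Near $\delta^*$ and for small $E$, the relations (13) hold at $n=0$, and $e_n/S$ is small from the start. The same summation then gives (13) for all $n\ge0$. The errors and the initial deviations in (11) are at most proportional to $E+\|\delta(0)-\delta^*\|$. This proves (b). ∎

## V. Exact gates from small steps

Theorem 1 only provides maps close to the identity, and the forms must be chosen before the permitted distance $\eta$ is known. We therefore need a way of computing that works for arbitrarily small steps. We consider iterations

$$y'=y+h\Phi(y),\qquad 1/h\in\{10,11,\dots\}, \tag{14}$$

where $\Phi$ is a finite sum of terms $v\,(\ell(y))_+$, with rational vectors $v$ and rational affine functions $\ell$. Such a sum can contain affine terms and the saturation $\sigma(x)=x_+-(x-1)_+$.

Put $G(x,\beta)=\sigma(x+\beta)-\sigma(x)$. This lies between $0$ and $\beta$, and vanishes unless $-|\beta|<x<1+|\beta|$. For all real $x$ and $\beta$,

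$$h\sum_{n\in\mathbb Z}G(x+nh,\beta)=\beta . \tag{15}$$

Indeed, both sides vanish at $\beta=0$. The derivative of the left side is $h$ times the number of points $x+nh+\beta$ in $(0,1)$, so it equals 1 for almost all $\beta$. A sweep at unit speed thus transfers $\beta$ without any discretization error.

### A. The clock

Let $\mathrm{sat}(w)=\sigma(w)-\sigma(-w)$ and $L\ge100$. The clock has two coordinates $(c,w)$, with

$$\Phi_c=\mathrm{sat}(w),\qquad \Phi_w=2\,\mathrm{sat}(w)-w-c/L .$$

We consider it in the rectangle $|c|\le3L$, $|w|\le6$.

If $w\ge1$ and $c\le L$, then $w'\ge1$. So $c$ advances by exactly $h$ per step until it exceeds $L$. It keeps advancing, at speed at least $\frac14$, while $w\ge\frac14$. For $-1<w<\frac14$ and $c\ge L-3$ we have $\Phi_w\le-\frac12$, so $w$ reaches $-1$ or less before $c$ falls to $L-3$. The same then happens with opposite signs.

In the strip $|w|<1$ the map is linear, and both eigenvalues exceed 1. Hence every orbit confined to the rectangle, except the fixed point $(0,0)$, eventually sweeps up and down across $[-L+3,L-3]$ at exactly unit speed.

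We say that a *cycle* starts when $-L+10\le c\le-L+11$ and $1\le w\le6$. An orbit with such a start stays in the rectangle. The reason is that $\Phi_w\le-1$ for $c\ge2L$ and $w\ge0$, and that $w$ relaxes towards values of modulus at most 5. After a number of steps bounded in terms of $h$ and $L$, it returns to the starting region, at a fixed distance from its boundary.

### B. Stations and gates

Let $R$ be large and $L=100R$. For $i=1,2,3$ we introduce a coordinate $b_i$, with

$$\Phi_{b_i}=\Pi_R\big(c-3R(i-1)\big),\qquad \Pi_R(x)=G(x,R)-G(x-R-2,R).$$

By (15), an upward sweep raises $b_i$ by exactly $R$ and returns it to its rest value. A downward sweep lowers it by exactly $R$ and returns it. The three excursions occur at disjoint times. We call the upward excursion of $b_i$ *station $i$*. If the rest value lies in $[-1,1]$, then at its station $b_i$ crosses $[2,R-2]$ twice at unit speed.

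The remaining coordinates are *registers*. A *gate* at station $i$ is a term

$$\tfrac12\,G(b_i-R+K\ell,\ \beta) \tag{16}$$

in the field of a target register. Here $\ell$ and $\beta$ are affine functions of registers that are not targets at this station. Suppose that $|\beta|\le\beta_0$ and $K\ell\le R-\beta_0-5$ at all times. Then the gate vanishes outside its station. By (15), at its station

$$\text{it adds exactly }\beta\text{ if }K\ell\ge\beta_0+5,\qquad\text{and nothing if }K\ell\le-\beta_0-5. \tag{17}$$

The gate thus adds $\beta\,\mathbf 1\{\ell>0\}$ whenever $|\ell|$ is at least a given margin. We obtain any positive margin by choosing first $K$ and then $R$ large. None of these choices depends on $h$.

Finally, for $u>0$ the field $u\,\Phi(Y/u)$ is a sum of positive parts of linear forms in $(Y,u)$. We use that expression to define it for all $u$. Since $x_+=(x+|x|)/2$, adding $h$ times such a field to the identity gives a map of the form (4). Its forms are fixed and its coefficients are $O(h)$.

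## VI. Speed of a given perturbation

We can now answer the first question. Fix a two-counter machine for which it is undecidable whether it halts on the input $\nu\in\mathbb N$. Such machines exist [16].

**Theorem 2.** *Assume (C). There are a strongly connected network, numbers $\lambda_0<\lambda_1<1$, and a computable sequence of rational perturbations $\delta^{(\nu)}$ with the following property. For all sufficiently small perturbations in an open cone around $\delta^{(\nu)}$, the exact dynamics satisfies*

$$\lim_n\|\delta(n)\|^{1/n}=\begin{cases}\lambda_1&\text{if the machine halts on input }\nu,\\ \lambda_0&\text{otherwise.}\end{cases}$$

*The decay factor $\lambda(\delta^{(\nu)})$ has the same value. In particular, no algorithm determines it from $\nu$.*

*Proof.* We use registers $n_1,n_2$ for the counters, an indicator $e_a$ for each machine state $a$, a flag $r_j$ for each transition $j$, and one more register $z$. Initially the flags, $z$ and the $b_i$ vanish, and the clock is at the center of its starting region.

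Station 1 adds 1 to the flag of the transition that applies. The required indicator is $\mathbf 1\{e_a>\frac12\}$ for an increment and $\mathbf 1\{e_a-n_l>\frac12\}$ for the zero branch of a test. For the other branch it is the difference of these two.

Station 2 adds to the state and the counters the change prescribed by transition $j$, multiplied by $\mathbf 1\{r_j>\frac12\}$. A transition into the halting state also adds 2 to $z$. The field of $z$ contains the additional term $(z-1)_+$.

Station 3 clears the flags by the terms $-40\,G(b_3-R/2,\ r_j/8)$. Such a term never increases $|r_j|$. It equals $-5r_j$ when $|r_j|\le2$ and $\frac14\le b_3-R/2\le\frac34$. It therefore reduces $|r_j|$ by a factor of at least $e^4$.

All the functions $\ell$ used here are bounded above, even though the counters are unbounded, so (17) applies. Suppose a cycle starts with $|b_i|\le1$ and all registers within $\frac1{10}$ of their intended values. It then executes one machine step. It shifts the state and the counters by exact integers, restores the $b_i$, and leaves the flags below $\frac1{20}$ in modulus. Before halting, $z$ does not change. After halting, $z-1$ is positive and is multiplied by $1+h$ in each step.

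Apply Theorem 1, with small $h$, to the map $u'=u$, $Y'=Y+hu\Phi(Y/u)$. Let $\delta^{(\nu)}$ be the perturbation given by part (b) for $u=1$ and input $\nu$. Consider an exact trajectory that starts at $t\delta$, with $\delta$ near $\delta^{(\nu)}$ and $t>0$ small. After division by $t$ it is an $O(t)$-orbit, so (5) holds with $C_1$ as small as we like.

The coordinates of $Y/u$ other than $z$ grow at most linearly, and $z$ acts on none of them. Their errors per step thus have an arbitrarily small sum, and so do those of $z$ before halting. Cycles have bounded length and $\Phi$ is Lipschitz. Each cycle therefore differs from the error-free cycle with the same start by at most a constant times its own errors. By induction, every cycle starts within the tolerances above, and the simulation is correct forever.

If the machine does not halt, $|(Y,u)|$ is bounded below and grows at most linearly. If it halts, $|(Y,u)|$ grows like $(1+h)^n$. Equation (5) gives the claim with $\lambda_1=(1+h)\lambda_0$. Orbits of $F$ are the case $E=0$. ∎

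## VII. Speed of a network

In the network just constructed, slow perturbations exist whatever the machine does: it suffices to start with $z>1$. For the second question we must control all perturbations, including those that encode nothing.

A Turing machine is *immortal* if it runs forever from some state and some two-sided infinite tape. Hooper [13] proved that immortality is undecidable.

**Theorem 3.** *Fix any rational quadratic neurons. From a Turing machine one can compute a strongly connected network with equal synapses, and rationals $0<\lambda_0<\lambda_1<1$, such that $\lambda_*=\lambda_1$ if the machine is immortal and $\lambda_*=\lambda_0$ otherwise. Hence no algorithm computes $\lambda_*$ or $\tau_{\rm syn}$ to prescribed accuracy from the wiring diagram.*

We first construct a field $\Phi$ and a compact box $\mathcal B$ such that, for every permitted $h$, (14) has an orbit confined to $\mathcal B$ exactly when the machine is immortal. We then turn confinement into a decay factor.

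### A. Coding the machine

Number the tape symbols $0,\dots,m-1$, and put $B=3m$. Include the direction of the last move in the state $v\in\{0,1,\dots\}$. Code a word $s_1s_2\dots$ by $\sum_l(3s_l+1)B^{-l}\in[0,1]$. Let $\xi$ code the cells ahead of the head and $\xi^-$ those behind it. If $s$ is the scanned symbol, put $j=mv+s$ and $x=3j+1+\xi$.

Let $H$ be three times the number of indices $j$. A configuration is represented by

$$p=(x,\xi^-,\pi)\in\mathcal P=[0,H]\times[0,1]\times[0,H],$$

where $\pi$ records the history and is initially arbitrary.

Suppose instruction $j$ writes $s'$ and enters the state $v'$. One step is then the affine bijection

$$f_j(p)=\Big(Bv'+B\xi,\ \ \frac{3s'+1+\xi^-}{B},\ \ 3j+1+\frac{\pi}{H}\Big),\qquad \xi=x-3j-1,$$

if the head keeps its direction. If it turns, $\xi$ and $\xi^-$ are exchanged in the first two components. For halting $j$, let $f_j$ be the identity.

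Let $X$ be the union of the intervals $[3j+1,3j+2]$ over the nonhalting $j$, and put $\epsilon_0=1/(2B)$. An infinite run gives a sequence $p\mapsto f_j(p)$ in $\mathcal P$ with $x\in X$ throughout.

Conversely, take an infinite sequence $p\mapsto f_j(p)$ in $\mathcal P$ in which each $j$ is nonhalting and each $x$ is within $\epsilon_0$ of $[3j+1,3j+2]$. At each step, the number that is multiplied by $B$ equals $(3s+1+\xi')/B$. Here $s=j'-mv'$, and $j',\xi'$ belong to the next step. Both that number and $\xi'$ lie in $[-\epsilon_0,1+\epsilon_0]$. This forces $0\le s<m$, so the next state is indeed $v'$. Such a representation is also unique, so a revisited cell returns the symbol last written there. The symbols read at first visits then define an initial tape on which the machine runs forever.

### B. Confinement to a box

The points of $[0,H]$ at distance at least $\epsilon_0$ from $X$ form finitely many closed intervals, which we call *forbidden*. We use registers $p,r\in\mathbb R^3$ and one test register for each forbidden interval.

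Put $f_{-1}=0$ and $f(p)=\sum_j\mathbf 1\{x>3j\}(f_j-f_{j-1})(p)$. Define $\tilde f$ from the inverses $f_j^{-1}$ in the same way, with the thresholds applied to the third coordinate. If $p\in\mathcal P$ and $x$ is not forbidden, then $f(p)=f_j(p)$ for the nearest index $j$, and $\tilde f(f(p))=p$. The stations act as follows.

1. Add $f(p)$ to $r$. To the test register of each forbidden interval $[a,b]$, add $\mathbf 1\{x>a-\epsilon_0/2\}-\mathbf 1\{x>b+\epsilon_0/2\}$.
2. Add $r-\tilde f(r)$ to $p$.
3. Subtract $p$ from $r$.

All these are sums of gates, for which we take the margin $\epsilon_0/2$. An unconditional gate has $\ell=1$.

The *rest box* consists of the register values with $p\in\mathcal P$, $r=0$ and all tests zero. Choose $R_0\ge1$ larger than the sum of all amounts $|\beta|$ that the gates can add when their sources lie in $\mathcal P$. Let $\mathcal B$ be the product of the clock rectangle, the intervals $|b_i|\le R$, and the rest box enlarged by $R_0$ on every side. Choose $\beta_0$, $K$ and $R\ge R_0+3$ so that the bounds required for (17) hold throughout the enlarged box.

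Finally, add $\Pi_{R_0}(c+3R)$ to the field of every register. Between station 3 and the next station 1, this swings each register by $-R_0$ and back, and then by $+R_0$ and back.

If the machine is immortal, start a cycle at the code of an immortal configuration, with the other registers and the $b_i$ at zero. Each cycle applies $f$ to $p$ and returns the other registers to zero. The orbit stays in $\mathcal B$.

Conversely, let any orbit stay in $\mathcal B$.

- The clock is not at $(0,0)$, since $b_1$ would then grow forever. So it eventually performs exact sweeps.
- Each $b_i$ swings by $\pm R$ within $[-R,R]$, so its rest value is zero. The gates therefore act only at their stations.
- The swings by $\pm R_0$ force the registers into the rest box at the start of every cycle.
- The coordinate $x$ is then never forbidden, since a test register would equal 1 at the next start.

All thresholds in $f$ and $\tilde f$ are therefore evaluated with the required margin, and each cycle applies $f_j$ exactly. By Section VII A, the machine is immortal.

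### C. From confinement to speed

On $\mathcal B$, write $y+(1+h)\Phi(y)$ as a combination $\Psi(y)$ of terms $\sigma(\ell(y))$. This is possible because affine functions can be saturated outside the box. The functions $\ell$ do not depend on $h$, and the coefficients are bounded in $h$. Let $\chi(y)$ be the sum of $\sigma(\ell(y))$ over the constraints $\ell\le0$ that define $\mathcal B$. Then $\chi\ge0$, with equality exactly on $\mathcal B$.

We apply Theorem 1, with small $h$, to the map

$$\begin{aligned}
Y'&=Y+hu\Psi(Y/u),\\
u'&=u+h(u-z)_+,\\
z'&=z+2h[z_+-(z-u)_+]+hu\chi(Y/u).
\end{aligned} \tag{18}$$

The increments of $Y$ and $z$ are $O(|u|)$, whatever the sign of $u$.

Consider any sequence that obeys (18) up to summable errors. Since $u$ is nondecreasing up to these errors, it has a limit in $(-\infty,\infty]$. If the limit is finite, the sequence grows at most linearly.

Suppose that $u\to\infty$. Then $z$ is eventually nondecreasing up to summable errors, so it too has a limit. If this limit were positive, the term $2h\min(z,u)$ would give $z\to\infty$. At late times the ratio $z/u$ would grow by a factor of at least $1+h/3$ per step, as long as $z<u$. Once $z\ge u$, this inequality would persist and $u$ would change only by the errors. That contradicts $u\to\infty$.

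So $z$ converges to a finite limit. It follows that $u'/u\to1+h$ and $\chi(Y/u)\to0$. Thus $y=Y/u$ approaches $\mathcal B$ and obeys (14) up to errors tending to zero. The orbit of any limit point of $y$ stays in $\mathcal B$, so the machine is immortal.

By Theorem 1(a), every perturbation therefore has $\lambda(\delta)\le\lambda_0$ or $\lambda(\delta)=\lambda_1:=(1+h)\lambda_0$. The second case requires an immortal machine.

By Theorem 1(b), $\lambda_0$ is always attained: take the fixed point $u=z=0$ with $Y\ne0$. For an immortal machine $\lambda_1$ is attained: take $u=1$, $z=0$ and $Y$ on an orbit confined to $\mathcal B$. Since $\lambda_*=\sup\lambda(\delta)$, Theorem 1(d) and Hooper's theorem complete the proof of Theorem 3. ∎

### D. Periodic firing orders are not enough

One might hope to rescue eigenvalue analysis by following periodic sequences of firing orders and multiplying the corresponding matrices. Call $\delta$ *eventually periodic in order* if its iterates under $F$ eventually follow a periodic sequence of rank orders, with ties allowed.

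**Corollary.** *For any rational quadratic neurons there is a strongly connected network with equal synapses for which*

$$\sup\{\lambda(\delta):\delta\text{ is eventually periodic in order}\}<\lambda_* .$$

*Proof.* Work modulo uniform shifts. The perturbations that follow a given sequence of orders of period $n$ form a closed, convex, pointed cone. The map $F^n$ is linear on this cone and preserves it. By the Perron–Frobenius theorem for cones [17], if the cone is nonzero, the spectral radius on its span is an eigenvalue with an eigenvector in the cone.

The supremum therefore exceeds a rational $\lambda_0>0$ exactly when $F^n\delta=a\delta$ for some $n$, some $\delta\ne0$ and some $a>\lambda_0^n$. For each $n$ this is a first order statement about real numbers with rational coefficients, and so it is decidable [18].

Similarly, $\lambda_*<\lambda_1$ holds exactly when one of the computable terms in the infimum (3) is below $\lambda_1$. Run both searches on the networks of Theorem 3. If the supremum always equaled $\lambda_*$, exactly one search would succeed, and this would decide immortality. ∎

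## VIII. Conclusion

The integrate-and-fire rise function was singled out in Ref. [4] because it reduces the multi-operator problem to one matrix. Our results show how much depends on that reduction. Under condition (C), suitably weighted networks can run a computation in their decaying perturbations. The synchronization time of open sets of perturbations then depends on whether the computation halts. For rational quadratic neurons, the synchronization time of the network is uncomputable even with equal synapses. This holds however small the quadratic term is, whereas at $g=0$ the same quantity follows from an eigenvalue. Equation (3) still gives convergent upper bounds, but no algorithm can say in general how close they are.

The results have limits. For general rise functions we use tuned coupling strengths, and we have not proved Theorem 3 for them. The networks are highly structured, their in-degree is large and depends on the machine, and the two decay factors are close together. Nothing here contradicts the predictions of Ref. [4] for random networks or rules out formulas for other ensembles. It remains open whether the speed is uncomputable at a fixed small in-degree, and whether it can at least be estimated within a constant factor.
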